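\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\tp}{^{\top}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\title{Minimax rates for mid-quantile regression\\ when the support moves with the covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately a linear mid-quantile regression can be estimated when the support of the response changes with $d$ continuous covariates. The response lies in a known finite set of at least four values, its nonzero conditional probabilities are at least a small constant, and the design density is bounded above and away from zero. We assume that a shift of length $h$ in the covariates changes the support on a set of volume $O(h^s)$, $0<s\le1$. Supports that change along boundaries of finite perimeter have $s=1$. For every quantile level and every regression coefficient, the minimax error is of order $n^{-1/2}$ if $d\le 2s$, and is $n^{-s/d}\exp\{-\Theta(\sqrt{\log n})\}$ if $d>2s$. The upper bound requires no continuity of the conditional probabilities or of the design density. The lower bound comes from two random models with different coefficients whose responses have exactly the same law, given almost any realized design. For $s=1$, the optimal rate is faster than the kernel rate that Geraci and Farcomeni obtain for a common support when $d\le4$. When $d\ge5$, no estimator attains their rate over this class.
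\end{abstract}

\section{Introduction}\label{sec:1}

Quantile regression \citep{Koenker1978} is awkward for discrete responses, because ordinary quantiles move in jumps. One remedy is to add noise to the response, which gives $\sqrt n$-consistent estimators for counts \citep{Machado2005}. Another is to use mid-quantiles \citep{Parzen2004}, which interpolate between neighboring support points and need no equal spacing. Their sample versions were studied by \citet{Ma2011}.

\citet{Geraci2022} introduced linear models for conditional mid-quantiles. They estimate the conditional distribution with kernels, interpolate between the response values seen in the sample, and then fit the coefficients. With $d$ continuous covariates, their bandwidth conditions give a rate no faster than $n^{-2/(d+4)}$. They point to this rate as a drawback of the method, and it is natural to ask how far it can be improved.

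The answer depends on a feature that ordinary quantiles do not have. To interpolate between neighboring support points, one must know which values belong to the support. The consistency proof of \citet{Geraci2022} takes every value to have positive probability at every covariate value. Their illustrative model, $Y=\lfloor x\rfloor+\lfloor x+1\rfloor\epsilon$ with $\epsilon$ the roll of a die, does not have this property, and neither do their heteroscedastic simulation scenarios. In such models, a value may be absent near an observation because it is impossible there, or only because it was not drawn.

We determine the cost of this ambiguity for a finite set of response values, with nonzero probabilities bounded below and a design density bounded above and below. The regularity of the support is measured by an exponent $s\in(0,1]$. With at least four response values and a small enough probability floor, the minimax error of each coefficient is
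\[
\Theta(n^{-1/2})\quad\text{if } d\le 2s,\qquad\qquad n^{-s/d}\exp\{-\Theta(\sqrt{\log n})\}\quad\text{if } d>2s .
\]
Here $\Theta$ denotes upper and lower bounds up to constant factors. Thus the coefficients suffer from a curse of dimensionality, although the model is linear and correctly specified. We know of no earlier lower bound for this model.

Several works are related. \citet{Zheng2026} study a zero-inflated binomial regression in which positive outcomes are possible only in an unknown region. Their likelihood is parametric inside that region, and the coefficients can be estimated from the positive outcomes without locating it. \citet{Hu2023} show that a bounded regression function of bounded variation has minimax squared error $n^{-1/d}$, up to logarithms, for $d\ge2$. For $s=1$ we find the same exponent for the absolute error of a single coefficient.

We also borrow tools. Lower bounds from moment-matching priors go back to \citet{Lepski1999}. \citet{Wu2019} use them to estimate the size of a support, together with unbiased polynomial estimators built from Poisson counts. \citet{Robins2008} use observations that share a very small cube to avoid smoothness assumptions on the design. The closest argument to ours is that of \citet{Aronow2026} for variance estimation. They match moments to order $\sqrt{\log n}$ in sparsely occupied cubes and obtain a factor $e^{-C\sqrt{\log n}}$ in their lower bound. Here such a factor appears in the upper bound as well. The ingredients specific to our problem are a configuration at which two interpolation rules cross, a second spatial scale that makes the linear model hold exactly, and an estimator that compares the supports seen at two scales.

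Section~\ref{sec:2} gives the model, the estimator and the theorems. Section~\ref{sec:3} compares them with the existing method, and Section~\ref{sec:4} discusses their limits. All proofs are in Appendix~\ref{sec:A}.

\section{Methods}\label{sec:2}

\subsection{Conditional mid-quantiles}\label{sec:2.1}

Fix a level $p\in(0,1)$ and a known set $\cY=\{y_1<\dots<y_K\}$, $K\ge2$. Let $m$ be a probability mass function on $\cY$ with support $\{z_1<\dots<z_l\}$. Its mid-probabilities are
\[
\pi_j=\sum_{i<j}m(z_i)+m(z_j)/2,\qquad j=1,\dots,l.
\]
The mid-quantile $H(m)$ is the value at $p$ of the piecewise linear function through the points $(\pi_j,z_j)$. It equals $z_1$ if $p<\pi_1$ and $z_l$ if $p>\pi_l$.

We observe $n$ independent copies of $(W,Y)$, with $W\in\Omega=[0,1)^d$ and $Y\in\cY$. Write $m_w$ for the conditional mass function of $Y$ given $W=w$, and $S(w)$ for its support. By the conditional mid-quantile we always mean $H(m_w)$, the mid-quantile of the conditional law.

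The regressors are $x(W)\in\mathbb R^q$, where $x$ is a known bounded measurable map. Its first coordinate is $1$, and the least eigenvalue $\sigma_0$ of $\int_\Omega x(w)x(w)\tp dw$ is positive. The main example is $x(w)=(1,w\tp)\tp$. Given $s\in(0,1]$, $L>0$, $c\in(0,1)$ and $B\ge1$, let $\cP$ be the class of laws that satisfy the following conditions.
\begin{itemize}
\item[(A1)] There is $\beta\in\mathbb R^q$ such that $H(m_w)=x(w)\tp\beta$ for all $w\in\Omega$.
\item[(A2)] $W$ has a density $f$ with $1/B\le f\le B$ on $\Omega$.
\item[(A3)] $m_w(y)\ge c$ for all $w\in\Omega$ and $y\in S(w)$.
\item[(A4)] For all $h\in\mathbb R^d$, $\ \Leb\{w\in\Omega:\ w+h\in\Omega,\ S(w+h)\ne S(w)\}\le L\|h\|_\infty^s$.
\end{itemize}
Here $\Leb$ is Lebesgue measure. Condition (A1) is the linear model of \citet{Geraci2022}. A known monotone transformation of the response only relabels $\cY$. Condition (A4) holds with $s=1$ and some $L$ when each set $\{w:y\in S(w)\}$ has finite perimeter, as in the die model on a bounded interval. No continuity of $f$ or of $w\mapsto m_w$ is assumed.

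By (A1), $\beta$ lies in the known Euclidean ball $\cB=\{b:\|b\|\le\max_j|y_j|/\sqrt{\sigma_0}\}$. For a contrast $a\in\mathbb R^q$, the minimax error is
\[
R_n(a)=\inf_{\hat\theta}\sup_{P\in\cP}\E_P|\hat\theta-a\tp\beta|.
\]
Estimators may be randomized, which by Jensen's inequality does not change $R_n(a)$.

\subsection{Estimation}\label{sec:2.2}

We first attach a loss to each candidate support $S=\{z_1<\dots<z_l\}\subset\cY$. For $y\in\cY$ and $z_1\le t\le z_l$, let $\phi_S(t,y)$ interpolate linearly the values
\[
\phi_S(z_j,y)=I(y<z_j)+I(y=z_j)/2.
\]
Put $\phi_S(t,y)=t-z_1$ for $t<z_1$ and $\phi_S(t,y)=1+t-z_l$ for $t>z_l$. Define
\[
\rho_S(t,y)=\int_0^t\{\phi_S(v,y)-p\}\,dv,\qquad \rho_\emptyset=0.
\]
If $S$ is the true support, the expected loss is minimized at the mid-quantile (Lemma~\ref{lem:1}). We therefore guess the support from a large neighborhood of each observation, and keep the observation only if a tight cluster of nearby points confirms the guess.

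Let $N=n/6$ and draw three independent Poisson($N$) integers. If their sum exceeds $n$, return $0$. Otherwise take three disjoint blocks of observations with these sizes. Write $Q_J(w)$ for the half-open dyadic cube of side $2^{-J}$ that contains $w$. The only tuning parameter is an integer $k\ge\max(K,4)$.

\emph{First block: guessing the support.} Let $J_0$ be the largest $J$ with $N2^{-Jd}\ge(\log n)^2$. Let $U(w)$ be the set of response values in the first block whose covariates fall in $Q_{J_0}(w)$.

\emph{Second block: confirming the guess.} Let $J_1$ be the smallest $J$ with $BN2^{-Jd}\le e^{-k}$, and put $\lambda=BN2^{-J_1d}$. Let $\nu(w)$ be the number of observations of the second block in $Q_{J_1}(w)$. If $\nu(w)\ge k$, let $T(w)$ be the set of response values among the first $k$ of them. Otherwise put $T(w)=\emptyset$.

Clusters of $k$ points are exponentially more common where $f$ is large, and we undo this preference with weights. Put $D=\lceil 2B^2\rceil k$, define $A_k,\dots,A_D$ by the polynomial identity
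\[
\sum_{j=k}^DA_jz^j=\Pr\{\mathrm{Bin}(D,z)\ge k\},
\]
and set
\[
\omega(w)=\sum_{j=k}^DA_j\lambda^{-j}\,\nu(w)\{\nu(w)-1\}\cdots\{\nu(w)-j+1\}.
\]
This weight vanishes when $\nu(w)<k$. It can be negative.

\emph{Third block: fitting the coefficients.} The estimator $\hat\beta_k$ is a measurable minimizer over $\cB$ of
\[
\psi_n(b)=\frac1N\sum_{i\in\text{third block}}\omega(W_i)\,I\{T(W_i)=U(W_i)\}\,\rho_{U(W_i)}\{x(W_i)\tp b,Y_i\}.
\]

\subsection{Theoretical results}\label{sec:2.3}

Unless stated otherwise, constants may depend on $p,\cY,x,d,s,L,c,B$ and the contrast $a$. They never depend on $n$, $k$ or the law in $\cP$.

\begin{thm}\label{thm:1}
Put $\gamma=\min(c,s/d)/2$. There are constants $C$, $n_0$ and $C_0=C_0(B,d)$ such that, for all $n\ge n_0$ and $k\ge\max(K,4)$,
\[
\sup_{P\in\cP}\E_P\|\hat\beta_k-\beta\|\le C\left(e^{C_0k^2}n^{-1/2}+e^{-\gamma k}n^{-s/d}\right).
\]
\end{thm}

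\begin{thm}\label{thm:2}
Let $K\ge4$. There is $c_0=c_0(p,\cY)>0$ with the following property. If $c\le c_0$ and $a\ne0$, then for some $c_1>0$ and all large $n$,
\[
R_n(a)\ge\max\left\{c_1n^{-1/2},\ n^{-s/d}e^{-12\sqrt{\log n}}\right\}.
\]
This holds even if $W$ is known to be uniform.
\end{thm}

\begin{corollary}\label{cor:1}
Let $K\ge4$, $c\le c_0$ and $a\neq0$. If $d\le2s$, then $R_n(a)=\Theta(n^{-1/2})$. If $d>2s$, there is $\gamma'>0$ such that, for all large $n$,
\[
n^{-s/d}e^{-12\sqrt{\log n}}\le R_n(a)\le n^{-s/d}e^{-\gamma'\sqrt{\log n}}.
\]
\end{corollary}

The corollary follows by taking $k=\max(K,4)$ in the first case, and
\[
k=\left\lfloor\sqrt{(1/2-s/d)(\log n)/(2C_0)}\right\rfloor
\]
in the second. In the second case the first term in Theorem~\ref{thm:1} is smaller than $n^{-s/d}$ by a power of $n$. When $d\ge3$, one may replace $1/2-s/d$ by $1/6$, so the estimator needs none of $s$, $L$ and $c$.

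For three response values we prove a weaker lower bound, which is enough to locate the threshold.

\begin{prop}\label{prop:1}
Let $K=3$ and $d>2s$, and let $c$ be at most a positive constant depending on $p$ and $\cY$. For the intercept, $a=(1,0,\dots,0)\tp$, there is $c_1>0$ such that $R_n(a)\ge c_1n^{-2s/(2s+d)}$ for all large $n$.
\end{prop}

Hence, for every $K\ge3$ and small enough $c$, the vector $\beta$ can be estimated at rate $n^{-1/2}$ uniformly over $\cP$ if and only if $d\le2s$.

\section{Results for specific models}\label{sec:3}

\subsection{A single change of support}

Interpolation between the pooled response values can fail in very simple cases. Let $W$ be uniform on $[0,1)$, $x(w)=(1,w)\tp$, $\cY=\{0,1,2,3\}$ and $p=1/2$. Take
\[
m_w=(0.3,\,0.3,\,0.1,\,0.3)\ \text{ if } w<1/2,\qquad m_w=(0.2,\,0.5,\,0,\,0.3)\ \text{ if } w\ge1/2.
\]
The mid-medians are $1+0.05/0.2$ and $1+2(0.05/0.4)$. Both equal $1.25$, so the true slope is zero.

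On the right half, pooled interpolation uses the impossible value $2$, whose mid-probability is $0.7$, and returns $1+0.05/0.25=1.2$. The closed-form estimator of \citet{Geraci2022} regresses these interpolated values on $x(W)$. Even with an exact first step, its slope therefore converges to $-0.05\times1.5=-0.075$. The example lies outside the positivity assumption in their proof. By Theorem~\ref{thm:1}, $\hat\beta_4$ is $\sqrt n$-consistent here.

\subsection{Supports of finite perimeter}

Table~\ref{tab:1} compares exponents for $s=1$. For $d\le4$, our rate is strictly faster than the kernel rate. At $d=4$, the gain is the factor $e^{-\gamma'\sqrt{\log n}}$ alone. For $d\ge5$, Theorem~\ref{thm:2} shows that no estimator can extend the kernel rate to $\cP$. The two sets of assumptions are not nested, since \citet{Geraci2022} allow infinitely many response values and impose no floor on the probabilities.

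\begin{table}[ht]
\centering
\caption{Exponent of $1/n$ in the estimation error. The last row assumes $K\ge4$ and $c\le c_0$.}\label{tab:1}
\medskip
\begin{tabular}{lcccccc}
\hline
Number of covariates $d$ & 1 & 2 & 3 & 4 & 5 & 6\\
\hline
Kernel rate, common support & $2/5$ & $1/3$ & $2/7$ & $1/4$ & $2/9$ & $1/5$\\
Minimax rate over $\cP$, $s=1$ & $1/2$ & $1/2$ & $1/3$ & $1/4$ & $1/5$ & $1/6$\\
\hline
\end{tabular}
\end{table}

\section{Discussion}\label{sec:4}

Under (A1)--(A4), the slow rates come from not knowing the support. The lower bound needs only one value whose presence varies. It is built near a distribution for which inserting that value, with vanishing mass, leaves the mid-quantile unchanged. Two equally likely values with their midpoint missing are an instance, and this pattern occurs in the die model of Section~\ref{sec:1}.

Some questions remain. We have not identified the constant that multiplies $\sqrt{\log n}$, nor the exact rate for three response values when $d>2s$. The least favorable supports consist of many small pieces, so the lower bound says nothing about supports known to have a few smooth pieces. Finally, our estimator discards most observations and its criterion need not be convex. It serves to establish the rate, and a practical version needs further work.

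\appendix

\section{Supplementary theoretical results}\label{sec:A}

The constant $C$ may change from line to line.

\subsection{Auxiliary results}

\begin{lemma}\label{lem:1}
Let $m$ have support $S$, with $m(y)\ge c$ on $S$. Put $\kappa=\frac12\min\{1,c/(y_K-y_1)\}$. Then, for all $t$,
\[
\sum_ym(y)\left[\rho_S(t,y)-\rho_S\{H(m),y\}\right]\ge\kappa\{t-H(m)\}^2.
\]
\end{lemma}

\begin{proof}
Let $\Gamma(t)=\sum_ym(y)\phi_S(t,y)-p$, so that $\Gamma(z_j)=\pi_j-p$. Between $z_j$ and $z_{j+1}$, its slope is $\{m(z_j)+m(z_{j+1})\}/\{2(z_{j+1}-z_j)\}\ge2\kappa$. Outside $[z_1,z_l]$ its slope is $1$, and its only jumps are upward, at $z_1$ and $z_l$. Hence $\Gamma(t)-2\kappa t$ is nondecreasing.

Write $H=H(m)$. If $\pi_1\le p\le\pi_l$, then $\Gamma(H)=0$. If $p<\pi_1$, then $\Gamma(H-)=-p<0<\Gamma(H)$. If $p>\pi_l$, then $\Gamma(H)<0<1-p=\Gamma(H+)$. In every case $\Gamma(H-)\le0\le\Gamma(H+)$, and integrating $\Gamma$ from $H$ to $t$ gives the claim.
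\end{proof}

The next lemma is a standard maximal inequality.

\begin{lemma}\label{lem:2}
Let $Z_i$ be finitely many independent random functions on $\cB$. Suppose that $Z_i(\beta)=0$ and that $Z_i$ has a square-integrable random Lipschitz constant $L_i$. Then, with $C_q$ depending only on $q$,
\[
\E\sup_{b\in\cB,\,\|b-\beta\|\le r}\Big|\sum_i\{Z_i(b)-\E Z_i(b)\}\Big|^2\le C_qr^2\sum_i\E L_i^2.
\]
\end{lemma}

\begin{proof}
By symmetrization \citep[Lemma 2.3.6]{vdV1996}, the left side is at most $4\E\sup_b|\sum_i\epsilon_iZ_i(b)|^2$, with independent random signs $\epsilon_i$. Given the $Z_i$, this process vanishes at $\beta$ and is sub-Gaussian for the metric $(\sum_iL_i^2)^{1/2}\|b-b'\|$. The entropy integral of a $q$-dimensional ball of radius $r$ in this metric is at most a constant times $r(\sum_iL_i^2)^{1/2}$. By chaining \citep[Corollary 2.2.5]{vdV1996}, the conditional $L^2$ norm of the supremum obeys the same bound. Now square and take expectations.
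\end{proof}

For $J\ge0$, define
\[
\Delta_J(w)=\Pr\{S(W)\ne S(w)\mid W\in Q_J(w)\}.
\]
Two points of a cube of side $2^{-J}$ differ by a vector $h$ with $\|h\|_\infty\le2^{-J}$. Thus (A2), (A4) and Fubini's theorem give
\begin{equation}\label{eq:delta}
\int_\Omega\Delta_J(w)\,dw\le B^22^{Jd}\int_{\|h\|_\infty\le2^{-J}}L\|h\|_\infty^s\,dh\le2^dB^2L\,2^{-Js}.
\end{equation}
For the lower bounds we use the fact that a cube $Q$ of side $t$ satisfies
\begin{equation}\label{eq:cube}
\Leb\{Q\,\triangle\,(Q-h)\}\le2t^d\min(1,d\|h\|_\infty/t)\le2d\,t^{-s}\Leb(Q)\,\|h\|_\infty^s.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:1}}

By Chebyshev's inequality, the three block sizes sum to more than $n$ with probability at most $2/n$. Since $\cB$ is bounded, we may treat the blocks as independent Poisson samples at a cost of $C/n$ in risk. Write $\E_1$ and $\Pr_1$ for expectation and probability given the first block.

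\medskip\noindent\emph{Step 1: the weights.}
The count $\nu(w)$ is Poisson with mean $\lambda z$, where $z\in[B^{-2},1]$ by (A2). Its $j$th factorial moment is $(\lambda z)^j$. Since $Dz\ge2k\ge8$, Chebyshev's inequality gives
\begin{equation}\label{eq:mean}
\E\omega(w)=\Pr\{\mathrm{Bin}(D,z)\ge k\}\in[1/2,1].
\end{equation}
Next, $\sum_j|A_j|\le\sum_j\binom Dj2^{D-j}\le3^D$ and $\nu(\nu-1)\cdots(\nu-j+1)\le j!\,2^\nu$. Hence $|\omega|\le(3D/\lambda)^D2^\nu$. As $\E4^\nu\le e^3$ and $\lambda>2^{-d}e^{-k}$, there is $C_0=C_0(B,d)$ with
\begin{equation}\label{eq:second}
\E\omega(w)^2\le e^{2C_0k^2}.
\end{equation}

Let $\bar m_w$ be the law of $Y$ given $W\in Q_{J_1}(w)$. By (A3),
\begin{equation}\label{eq:mbar}
\bar m_w(y)\ge c\{1-\Delta_{J_1}(w)\}\ \text{ for } y\in S(w),\qquad \bar m_w\{\cY\setminus S(w)\}\le\Delta_{J_1}(w).
\end{equation}
Given the first block, let $\theta(w)$ be the probability that the set of values in $k$ independent draws from $\bar m_w$ equals $U(w)$. Given any value $\nu(w)\ge k$, the responses that define $T(w)$ are such draws. By \eqref{eq:mean},
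\begin{equation}\label{eq:alpha}
\alpha(w):=\E_1[\omega(w)I\{T(w)=U(w)\}]=\theta(w)\E\omega(w)\in[\theta(w)/2,\ \theta(w)].
\end{equation}

\medskip\noindent\emph{Step 2: values missed by the first block.}
Let $J_*$ be the largest $J$ with $N2^{-Jd}\ge1$, so that $2^{-J_*s}\le Cn^{-s/d}$. Suppose that $J_0\le J\le J_*$ and $\Delta_J(w)\le1/2$. For $y\in S(w)$, the number of first-block observations in $Q_J(w)\subset Q_{J_0}(w)$ with response $y$ is Poisson, with mean at least $cN2^{-Jd}/(2B)$. Thus
\[
\Pr\{S(w)\not\subset U(w)\}\le K\exp\{-cN2^{-Jd}/(2B)\}.
\]
For each $w$, apply this with the smallest such $J$. If that $J$ exceeds $J_0$, then $\Delta_{J-1}(w)>1/2$, and by \eqref{eq:delta} such points have measure at most $C2^{-Js}$. Likewise, the points for which no such $J$ exists have measure at most $C2^{-J_*s}$. Writing $i=J_*-J$, we obtain
\begin{align}
\int_\Omega\Pr\{S(w)\not\subset U(w)\}\,dw
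&\le Ke^{-c(\log n)^2/(2B)}+C2^{-J_*s}\Big\{1+\sum_{i\ge0}2^{is}e^{-c2^{id}/(2B)}\Big\}\nonumber\\
&\le Cn^{-s/d}.\label{eq:miss}
\end{align}

\medskip\noindent\emph{Step 3: wrong guesses are rarely confirmed.}
Put
\[
\mathcal E=\int_\Omega\theta(w)I\{U(w)\ne S(w)\}\,dw.
\]
If $U(w)\not\subset S(w)$, confirmation requires a draw outside $S(w)$, so $\theta(w)\le k\Delta_{J_1}(w)$ by \eqref{eq:mbar}. If $S(w)\not\subset U(w)$, all $k$ draws must avoid a fixed value of $S(w)$. Considering separately whether $\Delta_{J_1}(w)\le1/2$, we then get $\theta(w)\le e^{-ck/2}+2\Delta_{J_1}(w)$. Since $2^{-J_1s}\le Cn^{-s/d}e^{-ks/d}$, the bounds \eqref{eq:delta} and \eqref{eq:miss} yield
\begin{equation}\label{eq:bias}
\E\mathcal E\le Cn^{-s/d}\left(ke^{-ks/d}+e^{-ck/2}\right)\le Cn^{-s/d}e^{-\gamma k}.
\end{equation}

\medskip\noindent\emph{Step 4: curvature of the criterion.}
Call $w$ \emph{good} if $U(w)=S(w)$ and $\Delta_{J_1}(w)\le1/(2k)$. Consider the event that the first $|S(w)|$ draws list $S(w)$ in order and the others stay in $S(w)$. Since $k\ge K$, it shows that for good $w$,
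\[
\theta(w)\ge(c/2)^K\{1-1/(2k)\}^k\ge(c/2)^K/2.
\]
Let $V$ be the measure of the set of points that are not good. The expected number of first-block observations in $Q_{J_0}(w)$ is at most $C(\log n)^2$, so $\Pr\{U(w)\not\subset S(w)\}\le C(\log n)^2\Delta_{J_0}(w)$. With \eqref{eq:delta} and \eqref{eq:miss}, this gives
\[
\E V\le C\{n^{-s/d}+(\log n)^22^{-J_0s}+k2^{-J_1s}\}\to0,
\]
uniformly in $k$ and $P$. Moreover, $V$ is a sum over the cubes of level $J_0$ of independent terms in $[0,2^{-J_0d}]$. Its variance is therefore at most $2^{-J_0d}$. Put $v_0=\sigma_0/(2\sup_w\|x(w)\|^2)$. For large $n$, Chebyshev's inequality gives
\begin{equation}\label{eq:V}
\Pr(V>v_0)\le C(\log n)^2/n.
\end{equation}
If $V\le v_0$, the integral of $x(w)x(w)\tp$ over the good points has least eigenvalue at least $\sigma_0/2$.

Let $\bar\psi(b)=\E_1\{\psi_n(b)-\psi_n(\beta)\}$. Then
\[
\bar\psi(b)=\int_\Omega\alpha(w)\sum_ym_w(y)\left[\rho_{U(w)}\{x(w)\tp b,y\}-\rho_{U(w)}\{x(w)\tp\beta,y\}\right]f(w)\,dw.
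\]
Where $U(w)=S(w)$, Lemma~\ref{lem:1} bounds the inner sum below by $\kappa\{x(w)\tp(b-\beta)\}^2$. Elsewhere its absolute value is at most $C\|b-\beta\|$, because the losses are uniformly Lipschitz for $b\in\cB$. By \eqref{eq:alpha}, there are $\kappa_1,C_1>0$ such that, when $V\le v_0$,
\begin{equation}\label{eq:curv}
\bar\psi(b)\ge\kappa_1\|b-\beta\|^2-C_1\mathcal E\|b-\beta\|,\qquad b\in\cB.
\end{equation}

\medskip\noindent\emph{Step 5: fluctuations and conclusion.}
Given the first block, $N\{\psi_n(b)-\psi_n(\beta)\}$ is a sum of independent functions, one for each cube $Q$ of level $J_1$. The function for $Q$ has Lipschitz constant $C|\omega_Q|\nu'_Q$. Here $\omega_Q$ is the value of $\omega$ on $Q$ and $\nu'_Q$ is the third-block count in $Q$. This count is independent of $\omega_Q$ and is Poisson with mean at most $1$, so $\sum_Q\E(\nu'_Q)^2\le2N$. Put $\sigma_n=e^{C_0k^2}n^{-1/2}$. Lemma~\ref{lem:2} and \eqref{eq:second} give
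\begin{equation}\label{eq:fluct}
\E_1\sup_{b\in\cB,\,\|b-\beta\|\le r}|\psi_n(b)-\psi_n(\beta)-\bar\psi(b)|^2\le Cr^2\sigma_n^2.
\end{equation}

Suppose that $V\le v_0$ and $r>2C_1\mathcal E/\kappa_1$. If $2^jr<\|\hat\beta_k-\beta\|\le2^{j+1}r$ for some $j\ge0$, then \eqref{eq:curv} gives $\bar\psi(\hat\beta_k)\ge\kappa_14^jr^2/2$, whereas $\psi_n(\hat\beta_k)\le\psi_n(\beta)$. By \eqref{eq:fluct}, this has conditional probability at most $C\sigma_n^2/(4^jr^2)$. Summing over $j$ gives $\Pr_1(\|\hat\beta_k-\beta\|>r)\le C\sigma_n^2/r^2$. Integrating over $r$ gives
\[
\E_1\|\hat\beta_k-\beta\|\le C(\mathcal E+\sigma_n).
\]
The theorem now follows from \eqref{eq:bias}, \eqref{eq:V} and the boundedness of $\cB$. \qed

\subsection{Proof of Theorem~\ref{thm:2}}

Let $W$ be uniform. Replacing $(Y,p)$ by $(-Y,1-p)$ changes the sign of the mid-quantile, so we may assume $p\ge1/2$. We use only the values $y_1,\dots,y_4$, and write mass functions as $m=(m_1,m_2,m_3,m_4)$. An increasing affine change of the response multiplies $R_n(a)$ by a constant, which the slack in the last step absorbs. We may thus assume $y_2=0$, $y_3=1$ and $y_4=1+g$, with $g>0$.

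\medskip\noindent\emph{Step 1: two interpolation rules that cross.}
For $0<t<1$, define the following affine functions of $m$:
\begin{align*}
\Phi_t(m)&=1-p-m_2/2-m_3-m_4+t(m_2+m_3)/2,\\
\Psi_t(m)&=1-p-m_2/2-m_4+t(m_2+m_4)/\{2(1+g)\}.
\end{align*}
Suppose that $m_1,m_2,m_4>0$. By the definition of the mid-quantile,
\begin{equation}\label{eq:rules}
H(m)=t\quad\text{if either}\quad m_3>0,\ \Phi_t(m)=0\quad\text{or}\quad m_3=0,\ \Psi_t(m)=0.
\end{equation}
When $m_3=0$, we also have
\begin{equation}\label{eq:diff}
\Phi_t(m)-\Psi_t(m)=t(gm_2-m_4)/\{2(1+g)\}.
\end{equation}

Put $t_0=\min(1,g)/2$ and $\vartheta=(1-p)/\{g+(1-t_0)/2\}$. Let $\mu(u,v)$ be the vector with total mass one and
\[
\mu_2=\vartheta+u,\qquad\mu_3=v,\qquad\mu_4=g\vartheta-u(1-t_0)/2-v(1-t_0/2).
\]
Substitution shows that $\Phi_{t_0}\{\mu(u,v)\}=0$ for all $u,v$. Since $p\ge1/2$ and $t_0<g$, we have $(1+g)\vartheta<1$. Hence coordinates $1$, $2$ and $4$ of $m^*=\mu(0,0)$ are positive. By \eqref{eq:diff}, $\Psi_{t_0}(m^*)=0$ as well.

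For $0<t<1$ and real $\xi$, let $r(t,\xi)$ be the vector with total mass one that solves
\[
r_3=0,\qquad\Psi_t(r)=0,\qquad\Phi_t(r)=\xi.
\]
This linear system in $(r_2,r_4)$ is nonsingular. Indeed, both coefficients in $\Psi_t$ are negative, while those in \eqref{eq:diff} have opposite signs. So $r$ is continuous and $r(t_0,0)=m^*$.

Choose $\eta>0$ and $c_0\in(0,\eta/2]$, depending only on $p$ and $\cY$, with the following property. Whenever $|t-t_0|\le\eta$, $|\xi|\le\eta$, $|u|\le2\eta$ and $0\le v\le2\eta$, we have $0<t<1$, and coordinates $1$, $2$ and $4$ of both $r(t,\xi)$ and $\mu(u,v)$ are at least $2c_0$. In these ranges, \eqref{eq:rules} gives
\begin{equation}\label{eq:values}
H\{r(t,\xi)\}=t,\qquad H\{\mu(u,v)\}=t_0\ \text{ if } v>0.
\end{equation}
For $v=0$ the mid-quantile does depend on $u$. Solving $\Psi_t=0$ gives, for small $u$,
\[
H\{\mu(u,0)\}=\frac{t_0(1+g)(\vartheta+u)}{(1+g)\vartheta+u(1+t_0)/2}.
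\]
This equals $t_0$ at $u=0$. Its derivative there is positive, because $(1+t_0)/2<1+g$.

For a small $\delta>0$, the two coefficient vectors to be compared are
\[
\beta^0=(t_0,0,\dots,0)\tp,\qquad\beta^1=\beta^0+\tau\delta\,a/\|a\|^2.
\]
They satisfy $a\tp(\beta^1-\beta^0)=\tau\delta$. Write $t_1(w)=x(w)\tp\beta^1$. Since $x$ is bounded, the inverse function theorem lets us fix $\tau>0$ such that, for all small $\delta$, there is a measurable $\chi:\Omega\to[-1,1]$ with
\begin{equation}\label{eq:chi}
H[\mu\{\delta\chi(w),0\}]=t_1(w).
\end{equation}

The laws with $m_w=m^*$ and $m_w=\mu\{\delta\chi(w),0\}$ have constant support and belong to $\cP$. Their Kullback--Leibler divergence is at most $C\delta^2$ per observation. With $\delta=n^{-1/2}$, the two-point bound \citep[Theorem 2.2]{Tsybakov2009} gives $R_n(a)\ge c_1n^{-1/2}$.

For the rest of the proof, take $n$ large and set
\[
k=\lceil\sqrt{2\log n}\,\rceil,\qquad M=\lceil(ne^k)^{1/d}\rceil,\qquad\delta=M^{-s}e^{-7k}.
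\]

\medskip\noindent\emph{Step 2: matching moments.}
Let $\ell_0,\dots,\ell_k$ be the Lagrange polynomials for the nodes $u_i=\eta(1+i/k)$, $i=0,\dots,k$. For $z\in[0,\eta]$, each factor $z-u_j$ has absolute value at most $2\eta$. The denominator of $\ell_i$ has absolute value $(\eta/k)^ki!(k-i)!$. Hence
\[
\sum_i|\ell_i(z)|\le\frac{(4k)^k}{k!}\le(4e)^k,\qquad\sum_i|\ell_i'(z)|\le\frac k{2\eta}(4e)^k.
\]
Let $\Lambda$ be the signed measure with mass $\{\ell_i(\delta)-\ell_i(0)\}\ell_j(0)$ at $(u_i,u_j)$. For every polynomial $F(u,v)$ of degree at most $k$, Lagrange interpolation gives
\begin{equation}\label{eq:match}
\int F\,d\Lambda=F(\delta,0)-F(0,0).
\end{equation}
Taking $F=1$ shows that the positive and negative parts $\Lambda^+$ and $\Lambda^-$ have the same mass $\varepsilon$. Since $(4e)^2<e^5$,
\begin{equation}\label{eq:eps}
\varepsilon\le\frac{\delta k}{2\eta}(4e)^{2k}\le\frac{\delta e^{6k}}\eta=\frac{M^{-s}e^{-k}}\eta.
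\end{equation}
Obtain the probability measure $\Pi_0$ by adding a unit mass at $(0,0)$ to $\Lambda^+$ and dividing by $1+\varepsilon$. Obtain $\Pi_1$ in the same way from $\Lambda^-$ and a unit mass at $(\delta,0)$. By \eqref{eq:match}, $\Pi_0$ and $\Pi_1$ agree on all polynomials of degree at most $k$. Under each, the event $v>0$ has probability at most $\varepsilon$, and on it $(u,v)\in[\eta,2\eta]^2$.

\medskip\noindent\emph{Step 3: two random models.}
Divide $\Omega$ into \emph{large cubes} of side $1/M$, and divide each of these into \emph{small cubes} of side $1/M^2$. Under hypothesis $i\in\{0,1\}$, each large cube independently draws $(u,v)$ from $\Pi_i$. For $w$ in that cube, put
\[
\tilde m_w=\mu\{u\chi(w),v\}.
\]
Under hypothesis $0$, set $m_w=\tilde m_w$. Then $H(m_w)=t_0$ everywhere, by \eqref{eq:values} and $H(m^*)=t_0$.

Under hypothesis $1$, set $m_w=\tilde m_w$ on the large cubes with $v=0$. There $H(m_w)=t_1(w)$, by \eqref{eq:chi}. On the other large cubes, $\tilde m_w$ has mid-quantile $t_0$ instead of $t_1(w)$. We correct this by writing it as a mixture of two laws that both have mid-quantile $t_1(w)$.

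Since $\Phi_{t_0}(\tilde m_w)=0$, there is a constant $C_2>0$ with $|\Phi_{t_1(w)}(\tilde m_w)|\le|t_1(w)-t_0|\le C_2\delta$. Put
\[
\zeta=\frac{C_2\delta}\eta,\qquad r_w=r\left\{t_1(w),\frac{\Phi_{t_1(w)}(\tilde m_w)}\zeta\right\},\qquad m'_w=\frac{\tilde m_w-\zeta r_w}{1-\zeta}.
\]
For large $n$, \eqref{eq:values} gives $H(r_w)=t_1(w)$. All four coordinates of $m'_w$ are at least $2c_0-\zeta\ge c_0$. Also $\Phi_{t_1(w)}(m'_w)=0$, because $\Phi_t$ is affine. So $H(m'_w)=t_1(w)$ by \eqref{eq:rules}.

Each small cube inside a large cube with $v>0$ now tosses an independent coin. With probability $\zeta$ we set $m_w=r_w$ throughout the small cube, and otherwise we set $m_w=m'_w$. Averaging over the coin returns $\tilde m_w$.

Under hypothesis $i$, every realization satisfies (A1) with $\beta=\beta^i$. It also satisfies (A2), and (A3) for $c\le c_0$.

\medskip\noindent\emph{Step 4: regularity of the support.}
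Let $E_1$ be the union of the large cubes with $v>0$. Let $E_2$ be the union of the small cubes assigned $r_w$, which is empty under hypothesis $0$. The support is $\{y_1,y_2,y_3,y_4\}$ on $E_1\setminus E_2$ and $\{y_1,y_2,y_4\}$ elsewhere. Summing \eqref{eq:cube} over the cubes that form $E_1$ and $E_2$ shows that (A4) holds whenever
\[
2d\{M^s\Leb(E_1)+M^{2s}\Leb(E_2)\}\le L.
\]
By \eqref{eq:eps}, the left side has expectation at most $2d(M^s\varepsilon+M^{2s}\varepsilon\zeta)\le Ce^{-k}$. By Markov's inequality, under either hypothesis the random law lies in $\cP$ with probability $1-o(1)$.

\medskip\noindent\emph{Step 5: the hypotheses cannot be distinguished.}
The design has the same law under both hypotheses and is independent of the random choices above. Call it \emph{sparse} if each large cube holds at most $k$ points and each small cube at most one. Since $nM^{-d}\le e^{-k}$, the probability that it is not sparse is at most
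\[
M^d\binom n{k+1}M^{-d(k+1)}+\binom n2M^{-2d}\le ne^{-k^2}+e^{-2k}=o(1).
\]
Fix a sparse design. Responses in different large cubes are independent. Within a large cube, distinct observations use distinct coins. Given $(u,v)$, their responses are therefore independent with laws $\tilde m_{W_j}$, under either hypothesis. The probability of any response pattern in the cube is a product of at most $k$ affine functions of $(u,v)$. It has the same mean under $\Pi_0$ and $\Pi_1$. So the conditional law of all $n$ responses is the same under the two hypotheses, and the two marginal laws of the data are at total variation distance $o(1)$.

For any estimator $\hat\theta$, the probabilities of $|\hat\theta-a\tp\beta^i|\ge\tau\delta/2$ under hypotheses $i=0,1$ therefore sum to at least $1-o(1)$. By Step 4, some law in $\cP$ has error at least $\tau\delta/2$ with probability at least $1/2-o(1)$. Hence $R_n(a)\ge\tau\delta/5$ for large $n$. Finally, $M\le2(ne^k)^{1/d}$ gives $\delta\ge n^{-s/d}e^{-8k}/2$, and the theorem follows because $8\sqrt2<12$. \qed

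\subsection{Proof of Proposition~\ref{prop:1}}

By reflection and rescaling, assume that $p\le1/2$ and $\cY=\{0,1,1+g\}$, and let $W$ be uniform. In this proof put $\Phi_t(m)=m_1/2+t(m_1+m_2)/2-p$. If $m$ has full support, $0<t<1$ and $\Phi_t(m)=0$, then $H(m)=t$. For $0<t<2p$, the mass function
\[
r(t)=\left(2p-\frac t{1+g},\ 0,\ 1-2p+\frac t{1+g}\right)
\]
has mid-quantile $t$, and $\Phi_t\{r(t)\}=t\{2p-(1+t)/(1+g)\}/2$. Fix $t_0\in(0,2p)$ at which this last expression is nonzero. Let $m^*$ have $m_1^*=(2p-t_0^2/2)/(1+t_0)$ and $m_2^*=t_0/2$. Then $m^*_1+m_2^*=(2p+t_0/2)/(1+t_0)<1$, so $m^*$ has full support. Also $\Phi_{t_0}(m^*)=0$.

Put $M=\lceil n^{2/(2s+d)}\rceil$ and $\delta=\tau M^{-s}$, with $\tau\in(0,1)$ to be chosen. Let $t_1=t_0\pm\delta$, with the sign of $\Phi_{t_0}\{r(t_0)\}$. For large $n$,
\[
\zeta=\Phi_{t_1}(m^*)/\Phi_{t_1}\{r(t_1)\}\in(0,C\delta],
\]
and $m'=\{m^*-\zeta r(t_1)\}/(1-\zeta)$ has full support and mid-quantile $t_1$. The nonzero masses of $m^*$, $m'$ and $r(t_1)$ exceed a constant that depends only on $p$ and $\cY$.

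Under hypothesis $0$, take $m_w=m^*$. Under hypothesis $1$, each cube of side $1/M$ independently receives $r(t_1)$ with probability $\zeta$, and $m'$ otherwise. By \eqref{eq:cube} and Markov's inequality, (A4) fails with probability at most $2dM^s\zeta/L\le C\tau$. Here and below, $C$ does not depend on $\tau$.

Under hypothesis $1$, the mass function in a cube is $m^*+(\xi-\zeta)\{r(t_1)-m'\}$, where $\xi$ is Bernoulli($\zeta$). Put $G=\sum_{y}\{r_y(t_1)-m'_y\}^2/m^*_y\le C$. Given the design, the $\chi^2$ divergence from hypothesis $0$ in a cube with $j$ points is
\[
\sum_{i=2}^j\binom jiG^i\{\E(\xi-\zeta)^i\}^2\le\zeta^2\sum_{i=2}^j\binom jiG^i.
\]
The Kullback--Leibler divergence is at most the $\chi^2$ divergence in each cube, and it adds over cubes. Averaging over the design and using $M^d\ge n$, we bound the total divergence by
\[
M^d\zeta^2\sum_{i\ge2}\frac{(GnM^{-d})^i}{i!}\le C\zeta^2n^2M^{-d}\le C\tau^2.
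\]
By Pinsker's inequality, the total variation distance is at most $C\tau$. The intercepts differ by $\delta$. For small enough $\tau$, the testing argument at the end of the previous proof gives $R_n(a)\ge\delta/5$. \qed

\begin{thebibliography}{99}

\bibitem[Aronow and Lopatto(2026)]{Aronow2026}
Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

\bibitem[Geraci and Farcomeni(2022)]{Geraci2022}
Geraci, M. and Farcomeni, A. (2022). Mid-quantile regression for discrete responses. \emph{Statistical Methods in Medical Research} 31, 821--838. arXiv:1907.01945.

\bibitem[Hu et~al.(2023)]{Hu2023}
Hu, A. J., Green, A. and Tibshirani, R. J. (2023). The Voronoigram: Minimax estimation of bounded variation functions from scattered data. arXiv:2212.14514.

\bibitem[Koenker and Bassett(1978)]{Koenker1978}
Koenker, R. and Bassett, G. (1978). Regression quantiles. \emph{Econometrica} 46, 33--50.

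\bibitem[Lepski et~al.(1999)]{Lepski1999}
Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113, 221--253.

\bibitem[Ma et~al.(2011)]{Ma2011}
Ma, Y., Genton, M. G. and Parzen, E. (2011). Asymptotic properties of sample quantiles of discrete distributions. \emph{Annals of the Institute of Statistical Mathematics} 63, 227--243.

\bibitem[Machado and Santos Silva(2005)]{Machado2005}
Machado, J. A. F. and Santos Silva, J. M. C. (2005). Quantiles for counts. \emph{Journal of the American Statistical Association} 100, 1226--1237.

\bibitem[Parzen(2004)]{Parzen2004}
Parzen, E. (2004). Quantile probability and statistical data modeling. \emph{Statistical Science} 19, 652--662.

\bibitem[Robins et~al.(2008)]{Robins2008}
Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In \emph{Probability and Statistics: Essays in Honor of David A. Freedman}, 335--421. Institute of Mathematical Statistics.

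\bibitem[Tsybakov(2009)]{Tsybakov2009}
Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem[van der Vaart and Wellner(1996)]{vdV1996}
van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\bibitem[Wu and Yang(2019)]{Wu2019}
Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Annals of Statistics} 47, 857--883.

\bibitem[Zheng et~al.(2026)]{Zheng2026}
Zheng, Y., Li, Q., Jiang, B. and Dong, P. (2026). A hybrid model for zero-inflated proportion data. arXiv:2611.09432.

\end{thebibliography}

\end{document}
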